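# INTEGRAL GLOBAL OPTIMIZATION WITHOUT PLATEAUS: THE THRESHOLD √n / log n FOR THE CONVEX HULL RATIO OF LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider measurable functions without plateaus on an $n$-dimensional box, each of whose upper level sets fills at least the fraction $1/\rho$ of some convex body. The task is to find, from function values, a point whose level set has relative measure at most $\varepsilon$, where $e^{-n^a}\le\varepsilon\le n^{-2n}$ for a fixed $a>1$. We prove that a randomized method can do this with $e^{o(n)}$ evaluations if and only if $\rho=o(\sqrt n/\log n)$. Above this threshold, for $\rho\le n^a$ and $\varepsilon\le(2n\rho)^{-n}$, the $n$-th root of the complexity has the exact order $\rho\log n/\sqrt n$. The upper bounds are attained by a Monte Carlo level set method which also estimates the measures of the level sets. The lower bounds already hold for maxima of two concave functions.

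**Keywords:** global optimization, integral method, level set method, Monte Carlo method, oracle complexity, curse of dimensionality.

**2020 Mathematics Subject Classification:** 90C26, 90C60, 65C05, 52A23.

## 1 Introduction and historical remarks

Throughout, $D\subset\mathbb R^n$, $n\ge3$, is a compact box with nonempty interior, $\mu$ is Lebesgue measure and $f:D\to\mathbb R$ is measurable. We write

$$[f\ge\alpha]:=\{x\in D\mid f(x)\ge\alpha\},\qquad m(\alpha):=\mu[f\ge\alpha],\qquad F(\alpha):=\int_\alpha^\infty m(u)\,du .$$

The volume function $F$ is used only for summable $f$. The uniform distribution on a set $A$ is $\pi_A$, the Euclidean unit ball is $B$, and $\omega_n=\mu(B)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise, which may change from line to line.

The integral method of Chew and Zheng [4] approaches $\operatorname{ess\,sup}f$ through a shrinking sequence of level sets. Hichert, Hoffmann, Phú and Reinhardt [8] treated the measure $m$ as a dual variable and obtained superlinearly convergent levels. Both methods are implemented by drawing random points from a *container*, a box fitted to the best points found so far. The experiments in [8], in dimensions up to five, show two difficulties. The container may cut off the optimizer, and distant parts of a level set may prevent it from shrinking.

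The reasoning behind these implementations is that the method should be cheap as long as each level set fills a reasonable fraction $1/\rho$ of its container. If the containers are *given*, this is true. Rejection sampling then realizes pure adaptive search [23] and reduces $m$ by a factor $\varepsilon$ with $O(\rho\log(1/\varepsilon))$ evaluations, in any dimension. In practice the containers must be found from the same evaluations. We therefore ask:

*How well must the level sets fill some unknown convex containers for global optimization to escape the curse of dimensionality?*

We answer this for functions without plateaus. At the accuracies stated in the abstract, the complexity is $e^{o(n)}$ if and only if

$$\rho=o\big(\sqrt n/\log n\big).$$

For larger, polynomially bounded $\rho$, it lies between $(c\rho\log n/\sqrt n)^n$ and $(C\rho\log n/\sqrt n)^n$, with constants depending on the polynomial bounds (Corollary 10). Thus a loss of only $\sqrt n/\log n$ in rejection sampling becomes an exponential loss when the containers are unknown. Below the threshold, neither continuity of $f$ nor connectedness of its level sets is needed.

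Polynomial methods are known under stronger geometric assumptions. These include convex programs [9, 17], functions uniformly close to a concave one [3] (see [1] for the related sampling problem), and star-convex minimization [12]. Vempala and Wibisono [22] sample nonconvex sets under isoperimetry and a volume growth condition. Our level sets may consist of arbitrarily many separated pieces, so they need not satisfy an isoperimetric inequality. Quantities of the type $1/\rho$ were proposed for the analysis of random search by Peng, Wu and Zhu [15] under the name *robust constant*. We know of no published determination of the threshold.

Section 2 defines the problem and lists the known results we use. Section 3 bounds the volume of a thickened convex body. Section 4 deduces that a Gaussian walk crosses the gaps in a level set. Section 5 gives the method and its cost, and Section 6 gives the lower bound and the threshold.

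## 2 Convex containers of level sets

### 2.1 The problem

**Definition 1.** A convex body $L$ is a **$\rho$-container** of a measurable set $A$ if $\mu(A\setminus L)=0$ and $\mu(L)\le\rho\,\mu(A)$. The class $\mathcal F(n,\rho)$ consists of all measurable $f:D\to\mathbb R$ such that

1. $f$ has **no plateaus**, i.e. $\mu[f=\alpha]=0$ for all $\alpha$;
2. every level set $[f\ge\alpha]$ of positive measure has a $\rho$-container.

**Definition 2.** A point $x\in D$ is an **$\varepsilon$-solution** if $m(f(x))\le\varepsilon\mu(D)$. The **complexity** $\operatorname{comp}(n,\rho,\varepsilon)$ is the least $M$ such that some randomized adaptive method, using at most $M$ evaluations, returns an $\varepsilon$-solution with probability at least $2/3$ for every $f\in\mathcal F(n,\rho)$.

The method may know $\rho$ and $\varepsilon$. By affine invariance the complexity does not depend on the box.

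**Example 1.** Let $g$ be quasiconcave. Lower it in any measurable way to a function $f\le g$ without plateaus. If $\mu[f\ge\alpha]\ge\mu[g\ge\alpha]/\rho$ for all $\alpha$, then $f\in\mathcal F(n,\rho)$.

**Remark 1.** Definition 2 corresponds to the stopping rule of the primal-dual method [8, Algorithm 4]. If $f$ has Lipschitz constant $\Lambda$, an $\varepsilon$-solution satisfies

$$\max f-f(x)\le\varepsilon^{1/n}\Lambda\operatorname{diam}D$$

by [23, Lemma 5.2]. The absence of plateaus is also assumed in [8, Theorem 14]. It cannot be dropped here, since the indicator function of an arbitrarily small ball has convex level sets.

### 2.2 Known results on convex bodies

A convex body $L$ is *isotropic* if $\pi_L$ has mean zero and identity covariance. Every convex body has an isotropic affine image. We quote the following results without proof.

**Proposition 1.** *Let $L\subset\mathbb R^n$ be isotropic.*

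1. (Klartag [10], combined with [6].) *If $\pi_L(S),\pi_L(S')\ge q>0$, then $\operatorname{dist}(S,S')\le C\sqrt{\log n}\,\log(2/q)$.*
2. (Klartag and Lehec [11].) *The orthogonal projection of $\pi_L$ onto a $k$-dimensional subspace has density at most $C^k$.*
3. (See [14].) *For $|u|=1$ and $r>0$ we have $\pi_L\{|\langle x,u\rangle|>r\}\le Ce^{-cr}$.*
4. (Pisier [16, Chapter 7], applied to the symmetric body $L-L$.) *There is a centred ellipsoid $E$ such that, for every $u\ge1$, the body $L-L$ is covered by at most $e^{Cn/u}$ translates of $uE$, and $E$ is covered by at most $e^{Cn/u}$ translates of $u(L-L)$.*

## 3 The volume of a thickened container

A walk can cross a gap only by long steps, and most long steps leave the container. The resulting loss is governed by the volume of a neighbourhood of the container. To locate the threshold exactly, we need a bound without logarithmic factors. We begin with a version of the argument of Rogers and Shephard [19].

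**Lemma 2.** *For every convex body $L$ and $\theta>0$,*

$$\mu\big(L+\theta(L-L)\big)\le e^{2n\sqrt\theta}\mu(L).$$

**Proof.** Put $a=1+\theta$ and $w=\sqrt{a\theta}$. The set in question is $aL-\theta L$. Each of its points $ax-\theta y$ equals $(ax+wu)-(\theta y+wu)$ for every $u\in L$. Hence the convolution of the indicators of $(a+w)L$ and $-(\theta+w)L$ is at least $w^n\mu(L)$ on this set. Integration gives

$$\frac{\mu(aL-\theta L)}{\mu(L)}\le\Big(\frac{(a+w)(\theta+w)}w\Big)^n=\big(\sqrt{1+\theta}+\sqrt\theta\big)^{2n}\le e^{2n\sqrt\theta}.\qquad∎$$

**Proposition 3.** *If $L$ is isotropic, then*

$$\frac{\mu(L+r\sqrt nB)}{\mu(L)}\le\exp\big(Cnr^{2/9}\big)\quad(r>0),\qquad \frac{\mu(L+r\sqrt nB)}{\mu(L)}\le(Cr)^n\quad(r\ge1).$$

**Proof.** Let $E$ be the ellipsoid of Proposition 1.4, with semi-axes $\sqrt n\,a_1\le\dots\le\sqrt n\,a_n$. Let $H_k$ be the span of the first $k$ axes.

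*Step 1: few axes are short.* By Proposition 1.2, the projection of $L$ onto $H_k$ has volume at least $C^{-k}$. The same then holds for $L-L$. By Proposition 1.4 with $u=n/k$, the projection of $L-L$ has volume at most

$$e^{Ck}(n/k)^k(\sqrt n\,a_k)^k\omega_k\le\big(C(n/k)^{3/2}a_k\big)^k.$$

Therefore

$$a_k\ge c\,(k/n)^{3/2},\qquad k=1,\dots,n.\tag{1}$$

*Step 2: covering the ball.* Fix $v\ge1$ and put $u=v^{3/2}$. Let $k$ be the number of indices with $ua_i<1$. Then

$$\sqrt nB\cap H_k^\perp\subset uE,\qquad uE\cap H_k\subset\sqrt nB.$$

Take a maximal family of disjoint translates of $\frac u2E\cap H_k$ with centres in $\sqrt nB\cap H_k$. Doubling these translates gives a cover of $\sqrt nB\cap H_k$. By comparison of volumes and (1), their number is at most

$$\prod_{i\le k}\frac3{ua_i}\le\Big(\frac{(Cn/v)^k}{k!}\Big)^{3/2}\le e^{C'n/v}.$$

Thus $\sqrt nB$ is covered by at most $e^{Cn/v}$ translates of $2uE$. By Proposition 1.4, it is covered by at most $e^{Cn/v}$ translates of $2v^{5/2}(L-L)$.

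*Step 3: conclusion.* Lemma 2 now gives

$$\mu(L+r\sqrt nB)\le\exp\Big(Cn/v+2n\sqrt{2rv^{5/2}}\Big)\mu(L).$$

For $r\le1$ choose $v=r^{-2/9}$. For $r\ge1$, cover $r\sqrt nB$ by at most $(3r)^n$ translates of $\sqrt nB$ and use the case $r=1$. This proves the second inequality, which implies the first for $r\ge1$. ∎

## 4 Properties of the Gaussian walk on a level set

Fix an accuracy $\varepsilon\in(0,1)$ and a tolerance $\eta\in(0,1/3]$, and put

$$K=\lceil\log_2(1/\varepsilon)\rceil+1,\qquad \ell=\log\frac{n\rho K}{\eta},\qquad t=\frac{\rho\,\ell}{\sqrt n}.\tag{2}$$

In Sections 4 and 5 we assume

$$\rho\ge\log n,\qquad \ell^2\log n\le n.\tag{3}$$

The first condition can be arranged by increasing $\rho$. The second then holds automatically if $t\le1$. Our bounds have the form

$$W_C(t):=\begin{cases}\exp(Cnt^{1/5}),&t\le1,\\ (Ct)^n,&t>1.\end{cases}$$

Since $\ell\le\sqrt n$ and $t\ge n^{-1/2}$, a factor $e^{O(\ell)}$ can always be absorbed into $W_C(t)$ by increasing $C$.

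**Definition 3.** Let $\Sigma_L$ be the covariance matrix of $\pi_L$, and let $b\ge1$. A positive definite matrix $\Sigma$ is **$b$-adapted** to $L$ if the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\Sigma_L^{-1}\Sigma$ satisfy

$$\lambda_1\ge\frac1{b\rho^2},\qquad\lambda_2\ge\frac1{b\rho},\qquad\sum_{i=1}^n\lambda_i\le bn.$$

Such a matrix may underestimate the width of $L$ by a factor of order $\rho$, but only in one direction. Lemma 7 will show that empirical covariance matrices have this property.

**Definition 4.** Put $\sigma=t^{9/10}$ if $t\le1$, and $\sigma=t$ otherwise. One step of the **Gaussian walk** on $A$ with matrix $\Sigma$ is as follows. With probability $1/2$ stay at the current point $x$. Otherwise draw $y\sim N(x,2\sigma^2\Sigma)$, move to $y$ if $y\in A$, and stay if not.

Let $\gamma$ be the density of $N(0,\sigma^2\Sigma)$. For $S,S'\subset A$ define the flow

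$$Q(S,S')=\int_S\int_{S'}(\gamma*\gamma)(y-x)\,dy\,d\pi_A(x).$$

**Proposition 4.** *Let $L$ be a $\rho$-container of $A$, let $\Sigma$ be $b$-adapted to $L$, and let $e^{-b\ell}\le s\le1/2$. There is a constant $C$, depending only on $b$, such that*

$$\pi_A(S),\pi_A(S')\ge s\quad\Longrightarrow\quad Q(S,S')\ge1/W_C(t).$$

**Proof.** Constants in this proof may depend on $b$. After an affine change of variables and removal of a null set, $L$ is isotropic and $A\subset L$. Thus $\pi_A\le\rho\pi_L$. Let $u_1$ be a unit eigenvector of $\Sigma$ for $\lambda_1$.

*Step 1: a partial matching.* By Proposition 1.3, the set $\{|\langle x,u_1\rangle|>C\ell\}$ has $\pi_A$-measure at most $s/2$ if $C$ is large. Remove it from $S$ and $S'$. Split what remains, up to null sets, into finitely many pieces $S_i$ and $S_j'$ of positive measure and diameter at most one.

By Proposition 1.1, any two subsets of $A$ of $\pi_A$-measure at least $s/4$ lie within distance $r=C\ell\sqrt{\log n}$ of each other. Match mass greedily as follows. While two pieces $S_i,S_j'$ at distance at most $r$ both have unused mass, match the smaller of the two unused masses, spreading it uniformly over $S_i\times S_j'$. Each step exhausts a piece, so the process stops.

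At the end, no unexhausted $S_i$ is within distance $r$ of an unexhausted $S_j'$. On one of the two sides, the unexhausted pieces therefore have total measure below $s/4$. We have obtained a measure $\Gamma$ on $S\times S'$ of mass at least $s/4$, both of whose marginals are at most $\pi_A$. For $\Gamma$-almost every $(x,y)$,

$$(x-y)^T\Sigma^{-1}(x-y)\le\frac{(2C\ell)^2}{\lambda_1}+\frac{(r+2)^2}{\lambda_2}\le C\ell^2(\rho^2+\rho\log n)\le Cnt^2.\tag{4}$$

*Step 2: overlap after smoothing.* Define

$$p(z)=\int_S\gamma(z-x)\,d\pi_A(x),\qquad p'(z)=\int_{S'}\gamma(z-y)\,d\pi_A(y).$$

Then $Q(S,S')=\mu(A)\int pp'$. The Cauchy–Schwarz inequality, the explicit form of $\gamma$, and (4) give

$$\sqrt{p(z)p'(z)}\ge\int\sqrt{\gamma(z-x)\gamma(z-y)}\,d\Gamma\ge e^{-Cnt^2/\sigma^2}\int\gamma\Big(z-\frac{x+y}2\Big)d\Gamma .$$

All the midpoints belong to $L$. Since $\operatorname{tr}\Sigma\le bn$, Markov's inequality shows that each Gaussian on the right puts at least half of its mass in

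$$L^+=L+\sigma\sqrt{2bn}\,B.$$

Hence $\int_{L^+}\sqrt{pp'}\ge(s/8)e^{-Cnt^2/\sigma^2}$. A second application of Cauchy–Schwarz yields

$$Q(S,S')\ge\frac{s^2}{64\rho}\,e^{-Cnt^2/\sigma^2}\,\frac{\mu(L)}{\mu(L^+)}.$$

The first factor is $e^{-O(\ell)}$, and Proposition 3 bounds the last one. If $t\le1$, then $t^2/\sigma^2=\sigma^{2/9}=t^{1/5}$. If $t>1$, then $t^2/\sigma^2=1$ and $\mu(L^+)\le(Ct)^n\mu(L)$. Both cases give the assertion. ∎

Let $P$ be the transition operator of the walk. It is self-adjoint on $L^2(\pi_A)$ with spectrum in $[0,1]$, so it also describes the evolution of densities with respect to $\pi_A$. As with the $s$-conductance of Lovász and Simonovits [13], sets of measure below $s$ will only cause a small error.

**Proposition 5.** *Under the assumptions of Proposition 4, and with its constant $C$, let $T\ge s^{-2}W_C(t)$. Then every measurable $h:A\to[0,1]$ satisfies*

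$$\Big\|P^Th-\int h\,d\pi_A\Big\|_{L^1(\pi_A)}\le6s.\tag{5}$$

**Proof.** Put $g=P^Th$, so that $0\le g\le1$. By the spectral theorem,

$$\langle g,(I-P)g\rangle\le\max_{0\le\lambda\le1}\lambda^{2T}(1-\lambda)<\frac1{2T}.$$

On the other hand,

$$\langle g,(I-P)g\rangle=\frac14\int_A\int_A(g(x)-g(y))^2(\gamma*\gamma)(y-x)\,dy\,d\pi_A(x).$$

Let $a$ be a median of $g$. If $\pi_A\{g\ge a+s\}\ge s$, apply Proposition 4 to this set and $\{g\le a\}$. The last expression is then at least $s^2/(2W_C(t))\ge1/(2T)$, a contradiction. The same argument applies to $\{g\le a-s\}$.

Thus $|g-a|<s$ outside a set of measure $2s$, and $\|g-a\|_1\le3s$. Since $\int g\,d\pi_A=\int h\,d\pi_A$, inequality (5) follows. ∎

## 5 A level set method (LSM)

The method halves the dual variable $m$ at each iteration and never constructs a container. Its design is related to subset simulation [2] and nested sampling [21]. Gaussian proposals with an empirical covariance matrix are used in the adaptive Metropolis algorithm [7].

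With sufficiently large absolute constants $C_1$ and $C_2$, chosen in this order, put

$$N=2\lceil C_1nK^3\eta^{-3}\rceil,\qquad \delta=\frac{\eta}{2NK^2},\qquad J=\Big\lceil3\log\frac2\delta\Big\rceil,$$

$$s=\frac{\delta}{6J^2},\qquad T=\lceil s^{-2}W_{C_2}(t)\rceil .$$

The numbers $N$, $J$ and $1/s$ are all $e^{O(\ell)}$. We abbreviate $A_k=[f\ge\alpha_k]$ and $\pi_k=\pi_{A_k}$.

**Algorithm 1. (LSM)**

**Initialization:** $\alpha_0=-\infty$, so that $A_0=D$.

**Iteration** $k=0,\dots,K-1$:

1. Generate $N$ points independently. Each starts uniformly in $D$ and undergoes the following *passage* for $j=0,\dots,k-1$ in turn.

   Test whether the point belongs to $A_{j+1}$. If so, the passage is complete. If not, make $T$ steps of the Gaussian walk on $A_j$ with matrix $\Sigma_j$ and test again. After $J$ unsuccessful tests, stop the algorithm with failure.

2. Let $\Sigma_k$ be the empirical covariance matrix of the $N$ points, normalized by $1/N$.

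3. Let $\alpha_{k+1}$ be the $(N/2)$-th largest of their function values.

4. For $\alpha_k<\alpha\le\alpha_{k+1}$, let $\hat m(\alpha)$ be $2^{-k}\mu(D)$ times the fraction of the $N$ points with value at least $\alpha$.

**Output:** the function $\hat m$ and the best point $\hat x$ of the last iteration.

**Theorem 6.** *Let $f\in\mathcal F(n,\rho)$, let $t$ be given by (2), and assume (3). Then **LSM** uses at most $W_C(t)$ function evaluations. With probability at least $1-\eta$, the point $\hat x$ is an $\varepsilon$-solution and*

$$|\hat m(\alpha)-m(\alpha)|\le\eta\,m(\alpha)\qquad\text{whenever }m(\alpha)\ge\varepsilon\mu(D).\tag{6}$$

**Remark 2.** Integrating (6) gives the increments of the volume function $F$ over this range of levels with relative error $\eta$. The search itself uses only comparisons of function values. The number of stored reals is polynomial in $n$, $\log(1/\varepsilon)$ and $1/\eta$.

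The proof needs two lemmas.

**Lemma 7.** *There is an absolute constant $b$ with the following property. Let $L$ be a $\rho$-container of $A\subset D$, and draw $N$ independent points from $\pi_A$. With probability at least $1-\eta/(2K)$:*

1. *their function values are distinct, and for every $\alpha$ the empirical frequency of $[f\ge\alpha]$ is within $\eta/(8K)$ of $\pi_A[f\ge\alpha]$;*
2. *their empirical covariance matrix is $b$-adapted to $L$.*

**Proof.** We use the Dvoretzky–Kiefer–Wolfowitz and Vapnik–Chervonenkis inequalities; see [5, Chapter 12]. The values are almost surely distinct because $f$ has no plateaus. By the first inequality, statement 1 fails with probability at most

$$2\exp\big(-N\eta^2/(32K^2)\big)\le\eta/(6K).$$

Intersections of four half-spaces form a class of VC dimension $O(n)$, and $N\ge C(n+\log(K/\eta))$. So, except with probability $\eta/(6K)$, the empirical frequency of every such intersection is within $1/4$ of its $\pi_A$-measure.

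Assume that $L$ is isotropic. Let $\bar x$ be the empirical mean, and let $u_1,u_2$ be orthonormal eigenvectors for the two smallest empirical eigenvalues $\lambda_1\le\lambda_2$. By Chebyshev's inequality, the set

$$R=\{x:|\langle x-\bar x,u_i\rangle|\le3\sqrt{\lambda_i},\ i=1,2\}$$

contains at least $7/9$ of the points. Hence $\pi_A(R)\ge1/2$ and $\pi_L(R)\ge1/(2\rho)$. Proposition 1.2 in dimensions one and two gives

$$\frac1{2\rho}\le C\sqrt{\lambda_1},\qquad\frac1{2\rho}\le C\sqrt{\lambda_1\lambda_2}\le C\lambda_2 .$$

It remains to bound the trace. The ball $2\sqrt nB$ has $\pi_L$-measure at least $3/4$. By Proposition 1.1,

$$\pi_L\{|x|>2\sqrt n+C\ell\sqrt{\log n}\}\le\frac{\eta}{6KN\rho}.$$

By (3), all $N$ points therefore have norm at most $C\sqrt n$, except with probability $\eta/(6K)$. On this event the trace is at most $C^2n$. ∎

Enlarge $b$ so that also $s\ge e^{-b\ell}$, and take for $C_2$ the corresponding constant of Proposition 4.

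**Lemma 8.** *Suppose that $\Sigma_j$ is $b$-adapted to a $\rho$-container of $A_j$, and that $p:=\pi_j(A_{j+1})\ge1/3$. If passage $j$ starts with distribution $\pi_j$, its result is within total variation distance $\delta$ of $\pi_{j+1}$. Here failure counts as an additional outcome.*

**Proof.** Let $h_i$ be the density, with respect to $\pi_j$, of the point at test number $i+1$ on the event that the earlier tests failed. Then

$$h_0=1,\qquad h_{i+1}=P^T\big(h_i\mathbf 1_{A_j\setminus A_{j+1}}\big),$$

and $0\le h_i\le1$. By (5) and induction,

$$\|h_i-(1-p)^i\|_1\le6si.$$

The accepted point has the sub-probability density $\mathbf 1_{A_{j+1}}\sum_{i<J}h_i$, whereas $\pi_{j+1}$ has density $\mathbf 1_{A_{j+1}}/p$. Their $L^1$ distance is at most

$$3sJ^2+(2/3)^J\le\delta.$$

The failure probability is at most this distance, so the total variation distance is at most $\delta$ as well. ∎

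**Proof of Theorem 6.** The number of evaluations is at most $KN(1+KJT)=e^{O(\ell)}W_{C_2}(t)$, which is bounded by $W_C(t)$.

Call iteration $k$ *good* if no failure occurs and its points satisfy both conclusions of Lemma 7 for a fixed $\rho$-container of $A_k$. For $k=0$ the container is $D$. A good iteration has

$$\pi_k(A_{k+1})\ge\frac12-\frac{\eta}{8K}\ge\frac13.$$

Condition on the outcomes of iterations $0,\dots,k-1$, and suppose that all were good. The $N$ points of iteration $k$ are independent. A Markov kernel does not increase total variation distance, so by Lemma 8 the law of each point is within $K\delta$ of $\pi_k$. By Lemma 7, iteration $k$ is good except with conditional probability

$$\frac{\eta}{2K}+NK\delta=\frac\eta K.$$

Thus all iterations are good with probability at least $1-\eta$.

On this event, let $\alpha_k<\alpha\le\alpha_{k+1}$ and write

$$m(\alpha)=\mu(D)\,\pi_k[f\ge\alpha]\prod_{j<k}\pi_j(A_{j+1}).$$

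There are at most $K$ probabilities in this product. Each is within $\eta/(8K)$ of its empirical frequency, and each of these frequencies is at least $1/2$. Consequently

$$1-\eta/4\le m(\alpha)/\hat m(\alpha)\le e^{\eta/4}\qquad(\alpha\le\alpha_K).$$

In particular, $m(\alpha_K)\le2^{-K}e^{\eta/4}\mu(D)<\varepsilon\mu(D)$. Since $f(\hat x)\ge\alpha_K$, the point $\hat x$ is an $\varepsilon$-solution. Every level in (6) lies below $\alpha_K$, so (6) follows too. ∎

## 6 A lower bound and the threshold

The proof of Proposition 4 allowed gaps of order $\rho\ell$, measured in standard deviations of the sample. Gaps of order $\rho\log\rho$ do occur. A long cone has an approximately exponential marginal along its axis, so its distant tip can still hold the fraction $1/\rho$ of its volume. We hide such a tip in a random direction. Hidden directions are also used in the lower bounds for approximately convex optimization in [18, 20].

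**Theorem 9.** *Let $64\le\rho\le e^n$ and $0<\varepsilon\le(2n\rho)^{-n}$. Then*

$$\operatorname{comp}(n,\rho,\varepsilon)\ge\frac13\Big(1+\frac{\rho^2\log^2\rho}{16n}\Big)^{(n-1)/2}.$$

*The bound already holds for those members of $\mathcal F(n,\rho)$ which are maxima of two concave Lipschitz functions.*

**Proof.** *Step 1: construction.* Put

$$H=\frac{\rho\,n\,\omega_n}{2\omega_{n-1}},\qquad\kappa=(8/\rho)^{1/n},\qquad d=(1-\kappa)H,\qquad D=[-H,H]^n.$$

The standard bounds $\sqrt{2\pi/(n+1)}\le\omega_n/\omega_{n-1}\le\sqrt{2\pi/n}$ give $\rho\sqrt n\le H<2\rho\sqrt n$. Moreover, $1-\kappa\ge\log(\rho/8)/(2n)\ge(\log\rho)/(4n)$. Hence

$$d\ge\frac{\rho\log\rho}{4\sqrt n}.\tag{7}$$

For a unit vector $\theta$, the cone with base $B\cap\theta^\perp$ and apex $H\theta$ has volume $\rho\omega_n/2$. Let $U_\theta$ be its part with $\langle x,\theta\rangle\ge d$. This tip has volume $\kappa^n\rho\omega_n/2=4\omega_n$. Let $x_\theta$ be the centroid of $U_\theta$, and define

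$$g_\theta(x)=\inf\{u>0:x-x_\theta\in u(U_\theta-x_\theta)\},$$

$$f_\theta(x)=\max\Big\{-|x|,\ n^{3/2}H\Big(1-\frac1n-g_\theta(x)\Big)\Big\}.$$

Both terms are concave and Lipschitz, and neither has plateaus. Outside $U_\theta$ the second term is below $-\sqrt nH$, so

$$f_\theta(x)=-|x|\qquad(x\in D\setminus U_\theta).\tag{8}$$

We have $f_\theta\ge0$ on $U_\theta^0=\{g_\theta\le1-1/n\}$, and this set has volume $4(1-1/n)^n\omega_n\ge\omega_n$.

*Step 2: $f_\theta$ belongs to $\mathcal F(n,\rho)$.* Level sets with $\alpha>0$ are convex. For $\alpha=-r\le0$,

$$(rB\cap D)\cup U_\theta^0\ \subset\ [f_\theta\ge-r]\ \subset\ (rB\cap D)\cup U_\theta.$$

If $r\ge H$, the level set is $rB\cap D$, which is convex.

If $1\le r<H$, it contains $rB$ and lies in $\operatorname{conv}(rB\cup\{H\theta\})$. This hull is the union of $rB$ and a cone of base radius at most $r$ and height at most $H$. Its volume is therefore at most

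$$r^n\omega_n+r^{n-1}\rho\omega_n/2\le\rho\,r^n\omega_n.$$

If $r<1$, the level set contains $U_\theta^0$ and lies in $\operatorname{conv}(B\cup\{H\theta\})$, whose volume is at most $\rho\omega_n$. In every case there is a $\rho$-container.

*Step 3: every $\varepsilon$-solution lies in $U_\theta$.* If $x\notin U_\theta$, then $f_\theta(x)\le0$. Since $\omega_n\ge(2/\sqrt n)^n$,

$$\frac{m(f_\theta(x))}{\mu(D)}\ge\frac{\omega_n}{(2H)^n}>(2n\rho)^{-n}\ge\varepsilon .$$

*Step 4: the tip is hard to find.* Choose $\theta$ uniformly on the unit sphere and fix $x$. If $x\in U_\theta$, the component of $x$ along $\theta$ is at least $d$, and its orthogonal component has length at most one. The angle $\varphi$ between $x$ and $\theta$ is then acute, with $\sin^2\varphi\le z:=(1+d^2)^{-1}$.

The variable $\sin^2\varphi$ has density proportional to $u^{(n-3)/2}(1-u)^{-1/2}$ on $(0,1)$. The substitution $u=zv$ shows that it is at most $z$ with probability at most $z^{(n-1)/2}$. By symmetry,

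$$\Pr(x\in U_\theta)\le\tfrac12(1+d^2)^{-(n-1)/2}.$$

Consider a method with $M$ evaluations and fix its random choices. On the function $-|x|$ it produces at most $M+1$ points, including the output, and these do not depend on $\theta$. If none of them lies in $U_\theta$, then by (8) the method runs identically on $f_\theta$, and by Step 3 it fails. Averaging over $\theta$ and the random choices, success probability $2/3$ requires

$$M+1\ge\tfrac43(1+d^2)^{(n-1)/2}.$$

Together with (7) this proves the theorem. ∎

**Corollary 10.** *Fix $a>1$.*

1. *Let $\rho_n\ge1$ and $e^{-n^a}\le\varepsilon_n\le n^{-2n}$. Then, as $n\to\infty$,*

$$\operatorname{comp}(n,\rho_n,\varepsilon_n)=e^{o(n)}\quad\Longleftrightarrow\quad\rho_n=o\Big(\frac{\sqrt n}{\log n}\Big).$$

2. *There are $c_a,C_a>0$ such that, for all large $n$, all $\sqrt n/\log n\le\rho\le n^a$ and all $e^{-n^a}\le\varepsilon\le(2n\rho)^{-n}$,*

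$$\Big(c_a\frac{\rho\log n}{\sqrt n}\Big)^n\le\operatorname{comp}(n,\rho,\varepsilon)\le\Big(C_a\frac{\rho\log n}{\sqrt n}\Big)^n.$$

**Proof.** Take $\eta=1/3$. If $\log n\le\rho\le n^a$ and $\varepsilon\ge e^{-n^a}$, then $\log n<\ell\le C_a\log n$. Hence (3) holds for large $n$.

1. If $\rho_n=o(\sqrt n/\log n)$, apply Theorem 6 with $\rho=\max\{\rho_n,\log n\}$. Then $t\to0$, so $W_C(t)=e^{o(n)}$. Otherwise there is $c_0\in(0,1)$ such that $\rho_n\ge\rho:=c_0\sqrt n/\log n$ for infinitely many $n$. For this $\rho$ we have $\rho\log\rho/\sqrt n\to c_0/2$, and $\varepsilon_n\le(2n\rho)^{-n}$ for large $n$. Since $\mathcal F(n,\rho)\subset\mathcal F(n,\rho_n)$, Theorem 9 gives an exponential lower bound along this subsequence.

2. The upper bound is Theorem 6 with $t>1$. For the lower bound, use Theorem 9 together with $\log\rho\ge\frac13\log n$ for large $n$. The difference between the exponents $n-1$ and $n$ costs only a polynomial factor, which is absorbed into $c_a^n$. ∎

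**Remark 3.** The set $U_\theta$ is closed. Theorem 9 therefore remains true if each evaluation also reveals all derivatives that exist at the queried point.

## 7 Conclusions

For functions without plateaus, and at the accuracies of Corollary 10, the fraction $\log n/\sqrt n$ separates two regimes. If the level sets fill an asymptotically larger fraction of convex containers, a Monte Carlo level set method finds an $\varepsilon$-solution and estimates the level set measures at subexponential cost. If only a fraction of this order or smaller is guaranteed, every method needs exponentially many evaluations in the worst case. No acceleration of the level sequence and no branching strategy can avoid this.

The exact cost below the threshold is not determined here. For $\rho=\tau\sqrt n/\log n$ with small fixed $\tau$ and large $n$, our bounds place $n^{-1}\log\operatorname{comp}$ between $c\tau^2$ and $C_a\tau^{1/5}$. The parameters of **LSM** were chosen for the proof, and we make no claim about its practical speed.
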